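# Convex Hulls and Sharp Gaps for Bi-Perspective Functions with Constrained Indicator Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford, Ni and Zhong found the concave envelope of a single bi-perspective (Bi-P) function whose scaling variable $t$ lies in an interval $[\ell,u]$. We treat any number of Bi-P functions that share $t$ and have constrained indicator variables. When the constraints define a generalised matroid or a totally unimodular system, we describe the closed convex hull in the original variables, for arbitrary concave functions.

We then use the hull to relax programs that maximise an affine function of the indicators plus a ratio. We assume compact domains, a non-negative affine term, a non-negative separable concave numerator, and an affine denominator that always lies in $[1/u,1/\ell]$. For arbitrary constraints on the indicators, the best subdivision of $[\ell,u]$ into $k$ pieces has a worst-case relative gap of exactly
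$$\frac{u-\ell}{u+\ell+2\sqrt{u\ell}\,\cos(\pi/(k+1))}.$$
Unless P = NP, no polynomial-time bound improves on the limit of this expression for all constraint classes that admit polynomial-time linear optimisation.

**Keywords:** fractional programming, perspective functions, matroids, integrality gaps

## 1 Introduction

Let $f$ be a concave function on a convex set $C$, let $x$ be an indicator variable, and let $t\in[\ell,u]$, where $0<\ell<u$. The *bi-perspective* (Bi-P) function of $f$ is $xt\,f(y/(xt))$, with domain $y\in xtC$. It arises when a fractional program with indicator variables is rewritten so that $t$ represents the reciprocal of the denominator.

These functions were introduced by Letchford, Ni and Zhong [17], whose main theorem gives the concave envelope of one of them. In a fractional program, however, many Bi-P functions share the same $t$, their indicators are linked by constraints, and $t$ is tied to the other variables by an equation. Convexifying the functions one at a time can then lose a factor arbitrarily close to $u/\ell$ (Example 1).

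We strengthen their theorem in three ways.

1. We convexify all of the functions simultaneously. For generalised matroids and totally unimodular systems, we give a complete description in the original variables (Theorem 1). For matroids, when $0\in C$ and $f(0)\ge0$ for each function, it reduces to one inequality per indicator and one for each pair of nested flats whose larger member is inseparable (Corollary 1).

2. We determine how closely the hull approximates the fractional program itself. Suppose that the domains are compact, the affine term and the numerator are non-negative, and the denominator always lies in $[1/u,1/\ell]$. Then the worst-case relative gap is exactly $(u-\ell)/(u+\ell)$, whatever the number of indicators and their constraints. We also find the optimal subdivision of $[\ell,u]$ into $k$ pieces, and its exact gap (Theorem 2).

3. As $k$ grows, the gap tends to $(\sqrt u-\sqrt\ell)/(\sqrt u+\sqrt\ell)$. We show that a smaller gap is NP-hard to achieve, even for a class of constraints over which linear optimisation takes polynomial time (Theorem 3). For generalised matroids and denominators with non-negative terms, on the other hand, a larger relaxation achieves any positive gap (Proposition 2).

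Section 2 reviews earlier work. Section 3 derives the convex hulls, Section 4 analyses the gaps, and Section 5 proves the hardness result. Section 6 contains some closing comments.

## 2 Literature Review

Subsections 2.1 and 2.2 cover convex hulls and fractional programs, respectively. Subsection 2.3 states the facts that we need about generalised matroids.

### 2.1 Bi-P functions and related convex hulls

Theorem 1 of [17] states that the concave envelope of a Bi-P function is
$$\max\Big\{xt'f\Big(\frac{y}{xt'}\Big):\ t'\in[\ell,u],\ \ \frac{t-u(1-x)}{x}\le t'\le\frac{t-\ell(1-x)}{x}\Big\}.\tag{1}$$
Under a monotonicity assumption, that paper derives *type-1* and *type-2* cuts from (1), extending the perspective cuts of [8]. For multiple-choice constraints it also gives *MC cuts*, which are shown there to be valid but not to be sufficient.

When $t$ is fixed, the perspective reformulation of a separable function is ideal under any constraints on the indicators [24]. Shafiee and Kılınç-Karzan [21] prove this by a conic argument, which we reuse in Proposition 1.

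When $t$ varies, one must also convexify the products $tx_j$. In an extended space, this is done by multiplying constraints by $t-\ell$ and $u-t$ [22, 5]. For bilinear terms over network polytopes, Khademnia and Davarnia [14] use total unimodularity to obtain the hull in the original space. Theorem 1(b) applies their idea to Bi-P functions and general totally unimodular systems. Complete descriptions are also known for matroids with nested products of the binary variables [7].

### 2.2 Fractional programs

A single linear ratio can be optimised efficiently over a polytope [4], and over suitable combinatorial families [19]. Adding a linear term makes the 0-1 problem NP-hard; see [13].

He, Liu and Tawarmalani [13] show that convexification commutes with the Charnes–Cooper transformation. This gives the exact hull once the untransformed indicators are projected out. For the hull that retains them, they give a hierarchy of relaxations. Theorem 2 uses their reweighting of convex combinations and measures its effect on the indicators. We know of no earlier sharp guarantee for these relaxations.

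Lee, Onn and Weismantel [15] prove lower bounds for nonlinear optimisation over set systems given by a linear optimisation oracle. Theorem 3 also hides solutions from linear optimisation, but it uses explicit sets rather than an oracle.

### 2.3 Generalised matroids

Let $M=\{1,\dots,m\}$. We write $x(S)=\sum_{j\in S}x_j$, and $\chi_S$ for the incidence vector of $S$. Let $r$ be submodular and $q$ supermodular on $M$, both zero on $\emptyset$, with $r(S)-q(T)\ge r(S\setminus T)-q(T\setminus S)$ for all $S,T$. The polytope
$$G(q,r)=\{x:\ q(S)\le x(S)\le r(S)\ \ (S\subseteq M)\}$$
is a *generalised polymatroid*. If its vertices are binary, they form a *generalised matroid*. Examples are the independent sets of a matroid, its bases, and the binary vectors that satisfy lower and upper cardinality bounds on a laminar family.

We use three facts from [10] and [9, Chapter 14].

* **(G1)** For $a\le b$, the set $G(q,r)\cap[a,b]$ is non-empty if and only if $a(S)\le r(S)$ and $q(S)\le b(S)$ for all $S$. It is then the generalised polymatroid defined by
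$$r'(T)=\min_S\{r(S)-a(S\setminus T)+b(T\setminus S)\},\qquad q'(T)=\max_S\{q(S)-b(S\setminus T)+a(T\setminus S)\}.$$
* **(G2)** $G(q_1,r_1)$ meets $G(q_2,r_2)$ if and only if $q_1\le r_2$ and $q_2\le r_1$.
* **(G3)** Faces of generalised polymatroids are generalised polymatroids. Every edge is parallel to a unit vector or to a difference of two unit vectors.

## 3 Convex Hulls of Several Bi-P Functions

Subsection 3.1 gives an extended formulation. Subsection 3.2 eliminates its additional variables, and Subsection 3.3 removes redundant inequalities in the matroid case.

### 3.1 An extended formulation

Let $X\subseteq\{0,1\}^m$ and $P=\operatorname{conv}X$. We assume that no coordinate vanishes on all of $X$. For $j\in M$, let $f_j$ be a real concave function on a non-empty convex set $C_j\subseteq\mathbb R^{n_j}$. Define the convex cone
$$K_j=\{(w,y,z):\ w>0,\ y\in wC_j,\ z\le wf_j(y/w)\}\ \cup\ \{(0,0,z):z\le0\}.$$

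**Definition 1** *The* joint Bi-P set *is*
$$Q=\{(x,t,y,z):\ x\in X,\ t\in[\ell,u],\ (tx_j,y^j,z_j)\in K_j\ \ (j\in M)\}.$$
*For $t\in[\ell,u]$, we also define*
$$W(x,t)=\{w\in\mathbb R^m:\ w-\ell x\in(t-\ell)P,\ \ ux-w\in(u-t)P\}.$$

The next proposition combines the two known arguments mentioned in Subsection 2.1.

**Proposition 1** *A point lies in $\operatorname{conv}Q$ if and only if $t\in[\ell,u]$ and some $w\in W(x,t)$ satisfies $(w_j,y^j,z_j)\in K_j$ for all $j$. The same holds for $\operatorname{cl\,conv}Q$, with $\operatorname{cl}K_j$ in place of $K_j$.*

**Proof.** The conditions are convex in $(x,t,w,y,z)$, and points of $Q$ satisfy them with $w=tx$.

Conversely, write $w-\ell x=(t-\ell)\xi$ and $ux-w=(u-t)\xi'$, with $\xi,\xi'\in P$. With $\lambda=(t-\ell)/(u-\ell)$, we have
$$(x,t,w)=\lambda(\xi,u,u\xi)+(1-\lambda)(\xi',\ell,\ell\xi').$$
So $(x,t,w)$ is a convex combination, with positive weights, of points $(x^s,t_s,t_sx^s)$ with $x^s\in X$ and $t_s\in\{\ell,u\}$. If $w_j>0$, give point $s$ the $j$th block $(t_sx^s_j/w_j)(y^j,z_j)$. If $w_j=0$, give it the block $(0,z_j)$. The resulting points lie in $Q$ and have the required average.

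With $\operatorname{cl}K_j$, the conditions define a closed set, because $w$ is bounded. Choose $x^0\in P$ with positive entries. Extend $(x^0,\ell,\ell x^0)$ to a point whose $j$th triple lies in the relative interior of $K_j$, for every $j$. The segment from this point to any solution of the closed conditions satisfies the original conditions, except perhaps at its far end. $\square$

It follows that the concave envelope of the sum of the $m$ Bi-P functions is
$$\sup\Big\{\sum_{j\in M}w_jf_j(y^j/w_j):\ w\in W(x,t),\ y^j\in w_jC_j\ \ (j\in M)\Big\},$$
where terms with $w_j=0$ are zero. For $X=\{0,1\}$, the substitution $w=xt'$ gives (1), with the condition $y\in xt'C$ made explicit.

### 3.2 Descriptions in the original space

Let $\mathcal L_j$ be the set of linear forms $L(y^j,z_j)$ with $L\le w_j$ on $K_j$. Let $\mathcal U_j$ be the set of those with $U\ge w_j$ on $K_j$. Put
$$a_j=\sup_{L\in\mathcal L_j}L(y^j,z_j),\qquad b_j=\inf_{U\in\mathcal U_j}U(y^j,z_j),$$
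where $\inf\emptyset=+\infty$. For instance, if $p\mapsto g\cdot p+g_0$ is a tangent to $f_j$, then $(z_j-g\cdot y^j)/g_0$ belongs to $\mathcal L_j$ when $g_0>0$, and to $\mathcal U_j$ when $g_0<0$.

**Lemma 1** *We have $(w_j,y^j,z_j)\in\operatorname{cl}K_j$ if and only if $a_j\le w_j\le b_j$. Moreover $a_j\ge0$, and $a_j\le b_j$ whenever $a_j$ is finite.*

**Proof.** The cone $\operatorname{cl}K_j$ is described by homogeneous linear inequalities. Those that involve $w_j$ can be written as $L\le w_j$ or $U\ge w_j$. If $Z(y^j,z_j)\le0$ is one of the others, then every non-negative multiple of $Z$ lies in $\mathcal L_j$. Hence $Z\le0$ whenever $a_j$ is finite, which proves the first claim. Taking $Z=0$ and $Z=L-U$ proves the rest. $\square$

Let $\alpha\cdot x\le\alpha_0$ and $\beta\cdot x\le\beta_0$ be valid for $X$. Every $w\in W(x,t)$ satisfies
$$\alpha\cdot(w-\ell x)\le(t-\ell)\alpha_0,\qquad\beta\cdot(ux-w)\le(u-t)\beta_0.$$
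Adding these and using Lemma 1 gives the *pair inequality*
$$\sum_{j:\,\alpha_j>\beta_j}(\alpha_j-\beta_j)a_j-\sum_{j:\,\alpha_j<\beta_j}(\beta_j-\alpha_j)b_j\ \le\ (t-\ell)\alpha_0+(u-t)\beta_0+(\ell\alpha-u\beta)\cdot x.\tag{2}$$
It is valid for $\operatorname{cl\,conv}Q$. It stands for the linear cuts obtained by replacing each $a_j$ with a member of $\mathcal L_j$ and each $b_j$ with a member of $\mathcal U_j$. Taking $\alpha=0$, $\beta=-\chi_{\{j\}}$ and $\alpha_0=\beta_0=0$ gives the inequalities in
$$\ell\le t\le u,\qquad a_j\le ux_j\quad(j\in M),\tag{3}$$
which include the type-1 cuts of [17].

**Theorem 1**

*(a) Let $X$ be a generalised matroid, with $P=G(q,r)$. Then $\operatorname{cl\,conv}Q$ is described by (3) and the following inequalities, for $S,T\subseteq M$:*
$$a(S\setminus T)-b(T\setminus S)\le(t-\ell)r(S)+(u-t)r(T)+\ell x(S)-ux(T),\tag{4}$$
$$a(T\setminus S)-b(S\setminus T)\le-(t-\ell)q(S)-(u-t)q(T)-\ell x(S)+ux(T).\tag{5}$$
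*Given the values $a_j,b_j$ at a point that satisfies (3), these can be separated by two submodular function minimisations on $2m$ elements.*

*(b) Let $P=\{x:Ax\le d\}$, with $A$ totally unimodular. Then $\operatorname{cl\,conv}Q$ is described by (3) and those inequalities (2) for which $(\alpha,\alpha_0)$ and $(\beta,\beta_0)$ are each a sum of zero or more distinct rows of $(A\,|\,d)$, and $\alpha-\beta\in\{0,\pm1\}^m$.*

**Proof.** All of these are pair inequalities, so they are valid. Take a point that satisfies them. By (3) and Lemma 1, $a$ is finite and $a\le b$. If some $b_j$ is infinite, replace it with a number large enough to keep $a\le b$ and the finitely many inequalities true. By Proposition 1, it suffices to show that $W(x,t)$ meets $[a,b]$.

(a) The set $W(x,t)$ is the intersection of $\ell x+(t-\ell)P$ and $ux-(u-t)P$. These are the generalised polymatroids $G(q_1,r_1)$ and $G(q_2,r_2)$, where
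$$q_1(S)=\ell x(S)+(t-\ell)q(S),\qquad r_1(S)=\ell x(S)+(t-\ell)r(S),$$
$$q_2(T)=ux(T)-(u-t)r(T),\qquad r_2(T)=ux(T)-(u-t)q(T).$$
In this notation, (4) and (5) read
$$q_2(T)\le r_1(S)-a(S\setminus T)+b(T\setminus S),\qquad q_1(S)-b(S\setminus T)+a(T\setminus S)\le r_2(T).$$
By (G1), the cases with $T=\emptyset$ show that $G(q_1,r_1)\cap[a,b]$ is a non-empty generalised polymatroid $G(q',r')$. The full system then says that $q_2\le r'$ and $q'\le r_2$. So (G2) provides the required $w$.

The slack of (4) is $r_1(S)-q_2(T)$ plus one term for each $j$. That term is $-a_j$ if $j\in S\setminus T$, is $b_j$ if $j\in T\setminus S$, and is zero otherwise. Since $b_j-a_j\ge0$, the slack is submodular in the pair $(S,T)$. We minimise it over the lattice of pairs that involve no infinite $b_j$. The same argument applies to (5).

(b) We must show that the system
$$Aw\le\ell Ax+(t-\ell)d,\qquad-Aw\le(u-t)d-uAx,\qquad-w\le-a,\qquad w\le b$$
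is feasible. Its matrix $B$ is totally unimodular, so each extreme ray of $\{\nu\ge0:\nu^{\mathsf T}B=0\}$ contains a 0-1 vector. If the system were infeasible, Farkas' lemma would therefore give a subset of its inequalities that sums to $0\le c$ with $c<0$. Since $a\le b$, we may assume that the subset does not contain both bounds on any $w_j$. The chosen rows of $A$ and $-A$ then define vectors $\alpha$ and $\beta$ as in the statement, and the corresponding inequality (2) is violated. $\square$

### 3.3 Matroids

Recall that a set is *inseparable* in a matroid if every two of its elements lie in a common circuit within the set. The next result parallels Edmonds' characterisation of the facets of the matroid polytope [6].

**Corollary 1** *Let $X$ consist of the independent sets of a matroid with rank function $r$. Suppose that $0\in C_j$ and $f_j(0)\ge0$ for all $j$. Then $\operatorname{cl\,conv}Q$ is described by (3) and*
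$$\sum_{j\in S\setminus T}(a_j-\ell x_j)^++(u-\ell)\,x(T)\le(t-\ell)r(S)+(u-t)r(T)\tag{6}$$
*for all flats $T\subseteq S$ with $S$ non-empty and inseparable. If each $C_j$ is bounded and different from $\{0\}$, none of the inequalities (6) can be omitted.*

**Proof.** Since $(1,0,0)\in K_j$, we have $\mathcal U_j=\emptyset$ and $b_j=\infty$. So (5) is vacuous unless $S\subseteq T$, and it then follows from $q=0$ and $0\le a\le ux$. Likewise, (4) is vacuous unless $T\subseteq S$, and it is then (6) with the positive parts removed. Deleting from $S\setminus T$ the elements with $a_j\le\ell x_j$ cannot increase $r(S)$. Hence (4) for all nested pairs is equivalent to (6) for all nested pairs.

Put $\lambda=(t-\ell)/(u-\ell)$, $v_j=(a_j-\ell x_j)^+/(u-\ell)$ and $s=x-v$. By (3), $v,s\ge0$, and (6) becomes
$$v(S)+s(T)\le\lambda r(S)+(1-\lambda)r(T).\tag{7}$$
Replacing $S$ and $T$ with their closures can only strengthen (7). If the flat $S$ is separable, (7) is the sum of the inequalities for its components $S_i$ and the flats $T\cap S_i$. This proves the first claim.

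For the second, let $Y$ be the set of binary vectors $(v,s,\lambda)$ such that $v+s\in X$, and $v=0$ whenever $\lambda=0$. The matroid has no loops, so $\operatorname{conv}Y$ is full-dimensional. Each inequality (7) is valid for $Y$. Fix a pair $(S,T)$ as in the statement, and suppose that all points of $Y$ at which (7) is tight satisfy
$$g\cdot v+h\cdot s=\lambda g_0+(1-\lambda)h_0 .$$

* The point $(\chi_B,0,1)$ is tight for each basis $B$ of $S$. Any two elements of $S$ can be exchanged in some basis, so $g$ takes a constant value $\mu$ on $S$, and $g_0=\mu r(S)$.
* Adding an element $j\notin S$ to $v$ gives $g_j=0$.
* Choosing $B$ to contain $j\in T$, and moving $j$ from $v$ to $s$, gives $h_j=\mu$.
* The point $(0,\chi_{B'},0)$ is tight for each basis $B'$ of $T$, so $h_0=\mu r(T)$. Adding an element $j\notin T$ to $s$ gives $h_j=0$.

Thus (7) defines a facet of $\operatorname{conv}Y$. It is not a positive multiple of any other inequality (7), nor of any of the bounds $v,s\ge0$ and $0\le\lambda\le1$. So some point $(v,s,\lambda)$ violates it and satisfies all the others.

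Finally, let $p\in C_j\setminus\{0\}$. As $C_j$ is bounded, $a_j(p,f_j(p))\in(0,1]$. By homogeneity, $a_j$ takes every non-negative value. We can therefore realise the above point by setting $x=v+s$ and $a=\ell x+(u-\ell)v$. $\square$

**Remark 1** For a multiple-choice constraint $x(M)\le1$, the only flats are $\emptyset$ and $M$. Then (6) consists of that constraint and
$$\sum_{j\in M}(a_j-\ell x_j)^+\le t-\ell .$$
This inequality represents the MC cuts of [17], provided that all forms in $\mathcal L_j$ are allowed, and not only tangents. Hence, under the assumptions of Corollary 1, the type-1 and MC cuts complete the description. The same holds for several disjoint multiple-choice constraints, such as those in the wireless application of [17].

## 4 Gaps for Fractional Programs

We now add the equation that ties $t$ to the denominator. Subsection 4.1 defines the relaxations and Subsection 4.2 determines their gaps. Subsection 4.3 returns to generalised matroids.

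### 4.1 The problem and its relaxations

From now on, each $C_j$ is compact and each $f_j$ is continuous. The cones $K_j$ are then closed, and so is $\operatorname{conv}Q$. Consider the problem
$$\mathrm{OPT}=\max\Big\{c(x)+\frac{N(x,p)}{D(p)}:\ x\in X,\ p^j\in x_jC_j\ \ (j\in M)\Big\},\tag{8}$$
where $c$ is affine and
$$N(x,p)=N_0+\sum_{j:\,x_j=1}f_j(p^j),\qquad D(p)=\sigma+\sum_{j\in M}e^j\cdot p^j.$$
We assume that $1/u\le D\le1/\ell$ at every feasible point. These bounds must follow from the constraints in (8); they are not additional constraints. We call an instance *non-negative* if $c\ge0$ and $N\ge0$ at every feasible point.

Put $t=1/D$ and $y=tp$, and let $E$ be the hyperplane $\sigma t+\sum_je^j\cdot y^j=1$. Then (8) asks for the maximum of $c(x)+N_0t+\sum_jz_j$ over $F=Q\cap E$.

**Example 1** Let $m\ge4$, $X=\{x\in\{0,1\}^m:x(M)\le2\}$ and $C_j=\{1\}$. Take
$$c=0,\qquad N=\sum_{j\ge2}x_j-x_1,\qquad D=\frac1\ell-\Big(\frac1\ell-\frac1u\Big)x_1 .$$
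Then $\mathrm{OPT}=2\ell$. Consider the point with $t=\ell+2(u-\ell)/m$ and, for all $j$, $x_j=2/m$, $y^j=2u/m$ and $z_j=f_j(1)y^j$. It lies in $E$, and $x\in P$. It also lies in the hull of each individual Bi-P function, as one sees by mixing $(x_j,t)=(1,u)$ with $(0,\ell)$. No multiple-choice constraint is available. Its objective value is $2u(m-2)/m$, which exceeds OPT by a factor tending to $u/\ell$.

Choose breakpoints $\ell=\tau_0<\dots<\tau_k=u$. Let $Q_i$ be the set $Q$ with $[\tau_{i-1},\tau_i]$ in place of $[\ell,u]$, and define
$$R(\tau)=\operatorname{conv}\bigcup_{i=1}^k\big((\operatorname{conv}Q_i)\cap E\big).$$
This can be formulated with $k$ copies of the system in Proposition 1 or Theorem 1, using disjunctive programming [3]. Let $\mathrm{UB}(\tau)$ be the maximum of the objective over $R(\tau)$.

### 4.2 The exact gap

Define
$$\gamma(\tau)=\max_{1\le i\le k}\Big(\frac{\ell}{\tau_i-\ell}+\frac{u}{u-\tau_{i-1}}\Big)^{-1},\qquad\Delta=\max_Xc-\min_Xc .$$

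**Theorem 2** *Under the assumptions of Subsection 4.1, the following hold for every $X$.*

*(a) $\operatorname{conv}F\subseteq R(\tau)$. For each $(x,t,y,z)\in R(\tau)$, there is an $x'$ such that*
$$(x',t,y,z)\in\operatorname{conv}F\qquad\text{and}\qquad x-x'\in\gamma(\tau)(P-P).$$
*In particular, $\mathrm{UB}(\tau)\le\mathrm{OPT}+\gamma(\tau)\Delta$.*

*(b) Non-negative instances satisfy $\mathrm{UB}(\tau)\le(1+\gamma(\tau))\,\mathrm{OPT}$. For every $\tau$, some non-negative instance attains equality.*

*(c) The minimum of $\gamma(\tau)$ over all subdivisions into $k$ pieces is*
$$\gamma_k=\frac{u-\ell}{u+\ell+2\sqrt{u\ell}\cos\varphi},\qquad\text{where }\varphi=\frac{\pi}{k+1}.$$
*It is attained by $\tau_i=\ell+(u-\ell)\lambda_i$, where*
$$\lambda_i=\frac{\sqrt\ell\,\sin i\varphi}{\sqrt\ell\,\sin i\varphi+\sqrt u\,\sin(i+1)\varphi}.$$

**Proof.** (a) The inclusion is clear. The remaining property is preserved by convex combinations, so take a point of $(\operatorname{conv}Q_i)\cap E$. Write it as $\sum_s\theta_s(x^s,t_s,y^s,z^s)$, with each term in $Q_i$, and put $\rho_s=t_sD(y^s/t_s)$. The equation of $E$ gives $\sum_s\theta_s\rho_s=1$. Also
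$$1-\beta\le\rho_s\le1+\alpha,\qquad\text{where }\alpha=\frac{\tau_i-\ell}{\ell},\quad\beta=\frac{u-\tau_{i-1}}{u}.$$

The point $(x^s,t_s/\rho_s,y^s/\rho_s,z^s/\rho_s)$ lies in $F$, because $t_s/\rho_s=1/D(y^s/t_s)\in[\ell,u]$. Averaging these points with weights $\theta_s\rho_s$ gives a point $(x',t,y,z)$ of $\operatorname{conv}F$, and
$$x-x'=\sum_s\theta_s(1-\rho_s)x^s .$$
The coefficients on the right sum to zero. Hence $x-x'\in\delta(P-P)$, where $\delta=\sum_s\theta_s(\rho_s-1)^+$. As in the reverse Pinsker inequality [2], we bound $(\rho-1)^+$ by its chord on $[1-\beta,1+\alpha]$:
$$\delta\le\frac{\alpha}{\alpha+\beta}\sum_s\theta_s(\rho_s-1+\beta)=\frac{\alpha\beta}{\alpha+\beta}\le\gamma(\tau).$$
Since $P-P$ is convex and contains the origin, (a) follows.

(b) For a non-negative instance, $\Delta\le\max_Xc\le\mathrm{OPT}$, which gives the bound. For equality, take $X=\{0,1\}$, $C_1=\{1\}$ and
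$$c=1-x,\qquad N=x/\ell,\qquad D=1/u+(1/\ell-1/u)x .$$
Then $\mathrm{OPT}=1$. Let $i$ attain the maximum in $\gamma(\tau)$. Give weight $\beta/(\alpha+\beta)$ to $(1,\tau_i,\tau_i,\tau_i/\ell)\in Q_i$ and weight $\alpha/(\alpha+\beta)$ to $(0,\tau_{i-1},0,0)\in Q_i$. The average lies in $E$ and has objective value $1+\alpha\beta/(\alpha+\beta)$.

(c) We have $\lambda_0=0$ and $\lambda_k=1$. The $\lambda_i$ increase, because $\sin((i+1)\varphi)/\sin(i\varphi)$ decreases for $1\le i\le k$. For each such $i$,
$$\frac{\ell}{\lambda_i}+\frac{u}{1-\lambda_{i-1}}=\ell+u+\sqrt{u\ell}\;\frac{\sin(i+1)\varphi+\sin(i-1)\varphi}{\sin i\varphi}=\ell+u+2\sqrt{u\ell}\cos\varphi .$$
So every term in the maximum defining $\gamma(\tau)$ equals $\gamma_k$.

Given another subdivision $\tau'$ into $k$ pieces, let $i\ge1$ be the least index with $\tau_i'\ge\tau_i$. Then $[\tau'_{i-1},\tau'_i]\supseteq[\tau_{i-1},\tau_i]$. Enlarging an interval cannot decrease its term, so $\gamma(\tau')\ge\gamma_k$. $\square$

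**Remark 2** When $c$ is constant, the bound is exact, in agreement with [13]. In particular, there is no gap in Example 1.

**Remark 3** We have $\gamma_1=(u-\ell)/(u+\ell)$, and $\gamma_k$ decreases to
$$\gamma_\infty=\frac{\sqrt u-\sqrt\ell}{\sqrt u+\sqrt\ell}.$$
Moreover,
$$\gamma_k-\gamma_\infty=\gamma_k\,\frac{2\sqrt{u\ell}\,(1-\cos\varphi)}{(\sqrt u+\sqrt\ell)^2}\le\frac{\pi^2}{4(k+1)^2}.$$
Thus $O(\epsilon^{-1/2})$ pieces come within $\epsilon$ of the limit, regardless of $m$, $X$ and $u/\ell$.

### 4.3 Smaller gaps for generalised matroids

For generalised matroids, we can go below $\gamma_\infty$ by enumerating the large terms of the denominator. The idea is familiar from constrained spanning trees [20] and knapsack formulations [1].

Fix $\epsilon\in(0,1]$, and choose breakpoints with $\tau_i\le(1+\epsilon)\tau_{i-1}$. For $H\subseteq M$ with $|H|\le1/\epsilon$, obtain $Q_{i,H}$ from $Q_i$ as follows. For $j\in H$, fix $x_j=1$. For $j\notin H$, restrict $C_j$ to the points with $e^j\cdot p\le\epsilon/\tau_{i-1}$, and fix $x_j=0$ if there are none. By (G3), Theorem 1 describes the hull of each non-empty $Q_{i,H}$.

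**Proposition 2** *Consider a non-negative instance in which $X$ is a generalised matroid, $\sigma\ge0$, and $e^j\cdot p\ge0$ on each $C_j$. Then*
$$\operatorname{conv}\bigcup_{i,H}\big((\operatorname{conv}Q_{i,H})\cap E\big)$$
*contains $F$, and the maximum of the objective over it is at most $(1+\epsilon)^2\,\mathrm{OPT}$.*

**Proof.** A point of $F$ with $t\in[\tau_{i-1},\tau_i]$ has $D\le1/\tau_{i-1}$. So at most $1/\epsilon$ of the terms $e^j\cdot p^j$ exceed $\epsilon/\tau_{i-1}$, and the point lies in some $Q_{i,H}$.

Now take a point of $(\operatorname{conv}Q_{i,H})\cap E$ with objective value $V$. Decompose it as in the proof of Theorem 2, and put $p^s=y^s/t_s$. Then
$$\sum_s\theta_sD(p^s)\le1/\tau_{i-1},\qquad V\le c(x)+\tau_i\sum_s\theta_sN(x^s,p^s).$$
Let $P'$ be the face of $P$ on which the indicators in $H$ equal 1 and those that vanish at $x$ equal 0. For $x_j>0$, let $\bar p^j=\sum_s\theta_s(p^s)^j/x_j$, which lies in the restricted set $C_j$. If we use $\bar p^j$ whenever indicator $j$ is on, then $N$ and $D$ become affine functions $\bar N$ and $\bar D$ on $P'$. We have $\bar D(x)\le1/\tau_{i-1}$ and, by concavity, $c(x)+\tau_i\bar N(x)\ge V$.

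The maximum of $c+\tau_i\bar N$ over $\{\xi\in P':\bar D(\xi)\le1/\tau_{i-1}\}$ is attained at a vertex or on an edge of $P'$. By (G3), $\bar D$ varies by at most $\epsilon/\tau_{i-1}$ along an edge. So some vertex has
$$c+\tau_i\bar N\ge V,\qquad\bar D\le(1+\epsilon)/\tau_{i-1}\le(1+\epsilon)^2/\tau_i .$$
By non-negativity, its objective value in (8) is at least $V/(1+\epsilon)^2$. $\square$

For fixed $\epsilon$, the number of sets $Q_{i,H}$ needed is polynomial in $m$ and $\log(u/\ell)$.

## 5 Optimality of the Limiting Gap

We now show that $\gamma_\infty$ is the best gap attainable in polynomial time for general constraints. Subsection 5.1 contains a decoding lemma, and Subsection 5.2 the theorem.

### 5.1 A decoding lemma

In this section, $q$ denotes a prime and $\mathbb F$ the field of order $q$. Given $I\subseteq\mathbb F$ and a polynomial $g$ over $\mathbb F$, define $\xi^{I,g}\in\{0,1\}^{\mathbb F^3}$ by
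$$\xi^{I,g}(\zeta,\alpha,\beta)=1\iff\alpha\,g(\zeta)+\beta\in I .$$
The proportion of ones in this vector is $\rho=|I|/q$. The next lemma adapts the standard method for list decoding concatenated Reed–Solomon codes [23, 12].

**Lemma 2** *Fix $\delta$ with $1/\delta$ a positive integer, and let $q>64n/\delta^8$. Given $I$ and a rational $\omega\in[0,1]^{\mathbb F^3}$, one can list all polynomials $g$ of degree less than $n$ such that*
$$\omega\cdot(\xi^{I,g}-\rho\mathbf 1)\ge\delta^2q^3,$$
*in time polynomial in $q$ and the encoding length of $\omega$.*

**Proof.** For $\upsilon\in\mathbb F$, let $\phi_\upsilon(\alpha,\beta)=\mathbf 1[\alpha\upsilon+\beta\in I]-\rho$. Under the uniform distribution on $\mathbb F^2$, these functions have mean zero and norm at most 1. They are pairwise independent, and hence orthogonal.

Let $\Gamma(\zeta,\upsilon)$ be the inner product of $\omega(\zeta,\cdot,\cdot)$ and $\phi_\upsilon$ under this distribution. Bessel's inequality gives $\sum_\upsilon\Gamma(\zeta,\upsilon)^2\le1$ for each $\zeta$. So the set
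$$\Lambda=\{(\zeta,\upsilon):\Gamma(\zeta,\upsilon)\ge\delta^2/2\}$$
has at most $4q/\delta^4$ elements. If $g$ is as in the statement, the average of $\Gamma(\zeta,g(\zeta))$ over $\zeta$ is at least $\delta^2$. Since $\Gamma\le1$, we have $(\zeta,g(\zeta))\in\Lambda$ for at least $\delta^2q/2$ values of $\zeta$.

By linear algebra, find a non-zero polynomial $\Psi(Z_1,Z_2)$ that vanishes on $\Lambda$, with degree at most $\delta^2q/4$ in $Z_1$ and at most $16/\delta^6$ in $Z_2$. This is possible because there are more than $4q/\delta^4$ coefficients. The degree of $\Psi(Z_1,g(Z_1))$ is at most $\delta^2q/4+16n/\delta^6<\delta^2q/2$, so this polynomial is zero. Hence $Z_2-g(Z_1)$ divides $\Psi$. We can factorise $\Psi$ in time polynomial in $q$ [16] and test each candidate. $\square$

### 5.2 The threshold

Call an instance of (8) *linear* if $C_j=\{1\}$ for all $j$ and the data are rational. Then $c$, $N$ and $D$ are affine functions of $x$. Call a class of sets $X$ *tractable* if a rational linear function can be maximised over any member in polynomial time, given a description of that member.

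**Theorem 3** *Fix rationals $0<\ell<u$ and $\epsilon>0$. Consider non-negative linear instances with $1/u\le D\le1/\ell$ on $X$.*

*(a) For every tractable class, one can compute in polynomial time an upper bound and a feasible solution whose values differ by a factor of at most $1+\gamma_\infty+\epsilon$.*

*(b) There is a tractable class for which it is NP-hard to distinguish $\mathrm{OPT}\le1+\epsilon$ from $\mathrm{OPT}\ge1+\gamma_\infty-\epsilon$.*

*(c) Under the Small Set Expansion Hypothesis, the same distinction is NP-hard when $X$ consists of the stable sets of a bipartite graph.*

**Proof.** (a) Choose rational breakpoints with $\gamma(\tau)\le\gamma_\infty+\epsilon$. For a linear instance, optimising over $(\operatorname{conv}Q_i)\cap E$ amounts to optimising over the polytope
$$\operatorname{conv}\{(x,t,tx):x\in X,\ t\in\{\tau_{i-1},\tau_i\}\}$$
with one additional equation. Linear optimisation over this polytope takes two optimisations over $X$. By the equivalence of optimisation and separation [11], we can compute $\mathrm{UB}(\tau)$ and write an optimal point as a convex combination of vertices, in polynomial time.

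By the proof of Theorem 2(a), one of the vectors $x^s$ in this combination has value at least $\mathrm{UB}(\tau)-\gamma(\tau)\Delta$. A maximiser of $c$ has value at least $\Delta$. The better of the two has value at least $\mathrm{UB}(\tau)/(1+\gamma(\tau))$.

*A common objective for (b) and (c).* Split $x$ into two blocks $x'$ and $x''$, and let $\mu'$ and $\mu''$ be their proportions of ones. Take
$$c=\mu',\qquad N=\mu''/\ell,\qquad D=1/u+(1/\ell-1/u)\mu''.$$
With $\kappa=u/\ell$, the objective is $\mu'+\psi(\mu'')$, where $\psi(\mu)=\kappa\mu/(1+(\kappa-1)\mu)$. On $[0,1]$, the function $\psi$ increases from 0 to 1 with slope at most $\kappa$. At $\theta=1/(1+\sqrt\kappa)$, we have $\psi(\theta)-\theta=\gamma_\infty$.

Fix a positive rational $\eta<\min\{\theta,\epsilon/(2\kappa)\}$. It suffices to show that the following cases are hard to distinguish:

* **Yes:** some $x\in X$ has $\mu'\ge1-\theta-\eta$ and $\mu''\ge\theta-\eta$.
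* **No:** every $x\in X$ has $\min\{\mu',\mu''\}\le\eta$.

Indeed, $\mathrm{OPT}\ge1+\gamma_\infty-2\kappa\eta$ in the first case, and $\mathrm{OPT}\le1+\kappa\eta$ in the second.

(b) Fix $\delta\le\eta/2$ with $1/\delta$ an integer. Given a Boolean formula in $n$ variables, choose a prime $q=O(n)$ with $q>64n/\delta^8$. Choose $I',I''\subseteq\mathbb F$ with densities
$$\rho'\in[1-\theta-2\delta,\ 1-\theta-\delta],\qquad\rho''\in[\theta-2\delta,\ \theta-\delta].$$
Index both blocks by $\mathbb F^3$, and put $b=\lceil\delta q^3\rceil$. Let $X$ consist of two kinds of points:

* the *sparse* points, in which at least one block has at most $b$ ones;
* the *coded* points $(\xi^{I',g},\xi^{I'',g})$, where $g$ has degree less than $n$ and its coefficient vector is a satisfying 0-1 assignment.

Since $b/q^3\le2\delta$, satisfiable formulas give the Yes case and unsatisfiable formulas give the No case.

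It remains to maximise an arbitrary linear function $(o',o'')$ over $X$ in polynomial time. The best sparse point is found by sorting. We show that any better coded point can be found by decoding.

Let $\lambda'$ be the $b$th largest entry of $(o')^+$. Let $\omega'$ be $(o')^+$ with its entries truncated at $\lambda'$, and let $\Sigma'$ be the sum of the entries of $\omega'$. Then
$$\Sigma'\ge b\lambda'\ge\delta q^3\lambda',$$
and the *excess* $(o')^+-\omega'$ has fewer than $b$ non-zero entries. Define $\lambda''$, $\omega''$ and $\Sigma''$ in the same way. Let $H$ be the total excess in the two blocks.

Select all positive entries in one block, and the support of the excess in the other. This shows that some sparse point has value at least $H+\max\{\Sigma',\Sigma''\}$. On the other hand, any binary point has value at most $H+\omega'\cdot x'+\omega''\cdot x''$. Since $\rho'+\rho''+2\delta\le1$, a coded point that beats every sparse point satisfies
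$$\omega'\cdot x'+\omega''\cdot x''>\max\{\Sigma',\Sigma''\}\ge(\rho'+\delta)\Sigma'+(\rho''+\delta)\Sigma''.$$
Hence one of the blocks, say the first, satisfies
$$\omega'\cdot(x'-\rho'\mathbf 1)>\delta\Sigma'\ge\delta^2q^3\lambda'.$$
This forces $\lambda'>0$, and Lemma 2 applied to $\omega'/\lambda'$ lists the polynomial $g$.

We therefore apply Lemma 2 to each block with a positive threshold. We keep the listed polynomials that encode satisfying assignments, and compare their coded points with the best sparse point. This maximises the linear function, so the class is tractable.

(c) We use Lemma 9 of Manurangsi [18], stated for the bipartite complement. Under the hypothesis, for every $\delta>0$, it is NP-hard to distinguish the following cases for a bipartite graph with sides $V'$ and $V''$ of equal size:

1. Some stable set contains a proportion at least $1/2-\delta$ of each side.
2. Any two subsets of opposite sides, each of density at least $\delta$, are joined by an edge.

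Choose an integer $h\ge1$ with $2^{-h}\le\eta/2$, and put $\delta=\eta/(2h)$ and $J=\lceil2^h\theta\rceil$. Form the bipartite graph on $(V')^h$ and $(V'')^h$ in which two tuples are adjacent if they are adjacent in every coordinate. Let $X$ consist of its stable sets, with the two sides as blocks.

In case 2, any two sets of tuples on opposite sides, each of density at least $h\delta$, are joined by an edge. This follows by induction on $h$. In each set, a proportion at least $\delta$ of the possible first coordinates have fibres of density at least $(h-1)\delta$. Two such first coordinates are adjacent, and the induction hypothesis applies to their fibres. This gives the No case.

In case 1, we may assume that the graph is large, and trim the stable set so that its density on each side is within $\delta$ of $1/2$. Label a vertex of $V'$ with 1 if it is in the stable set, and with 0 otherwise. Use the opposite labelling on $V''$. Along every edge, the label in $V'$ is at most the label in $V''$.

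Read the labels of a tuple as an $h$-digit binary number. The tuples in $(V')^h$ numbered at least $J$, together with those in $(V'')^h$ numbered below $J$, form a stable set. On each side, the distribution of the numbers is within total variation distance $h\delta=\eta/2$ of uniform. So the two densities are at least $1-\theta-\eta$ and $\theta-\eta$, which is the Yes case. $\square$

**Remark 4** Bipartite stable set constraints are totally unimodular. Under the hypothesis in part (c), therefore, the two classes in Theorem 1 behave differently. Both have explicit Bi-P hulls, but Proposition 2 has no polynomial-time analogue for the totally unimodular class.

## 6 Concluding Remarks

The envelope theorem of [17] extends to a complete description of the joint Bi-P hull, in the original variables, for generalised matroids and totally unimodular systems. Under the assumptions of Section 4, subdividing the range of $t$ gives relaxations whose worst-case gaps are known exactly. Unless P = NP, the limit of these gaps cannot be improved in polynomial time for all tractable constraints.

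The guarantees of Section 4 do not cover side constraints that couple the continuous variables, such as the power budget and user demands in [17], although our inequalities remain valid there. We have not tested the inequalities computationally. It would also be interesting to obtain Theorem 3(c) assuming only that P ≠ NP.
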